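# The Price of Equality in Max CSP

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Cooper, Jeavons and Krokhin showed that equality constraints can turn a tractable Max CSP over a non-Boolean domain into an APX-complete problem. We ask whether the loss can be charged to the equalities alone. Fix a finite set $\mathcal F$ of constraint types on a finite domain. Say that equality has *price* at most $\kappa$ for $\mathcal F$ if one can always find, in polynomial time, an assignment as good as the optimum would be if violating an equality cost $\kappa$ times as much.

We prove that the price is finite for every tractable $\mathcal F$, even for rational-valued cost functions. So if an optimal assignment violates $k$ equalities, one can come within an additive $O(k)$ of the optimum, however many other constraints it violates. For supermodular constraints on an arbitrary finite lattice, the price is at most the height $h$ of the lattice. Assuming the Unique Games Conjecture, improving on $h$ is NP-hard for every lattice with $h\ge2$, already for 2-monotone constraints of arity at most two.

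## 1 Introduction

In the maximum constraint satisfaction problem (Max CSP) one seeks an assignment that satisfies as many as possible of a given collection of constraints. Cohen, Cooper, Jeavons and Krokhin [2] identified supermodularity on a lattice as a source of tractable cases. It is now known that supermodular constraints on every finite lattice are tractable [11], and that there are other tractable cases [8]. Thapper and Živný [17] classified them all, in the wider setting of rational-valued cost functions.

Section 6 of [2] points out an unusual feature of Max CSP. In many versions of constraint satisfaction, equality constraints can be added at no cost. Here equality fails to be supermodular on any lattice with more than two elements, and together with three constants it gives an APX-complete problem.

This paper asks how far that damage spreads. Suppose that an instance consists of constraints we could optimize exactly, together with some equalities. Must an efficient algorithm give up a fraction of the whole objective, or can it treat the tractable constraints exactly and lose only on the equalities? Guarantees of the second kind are often called Lagrangian multiplier preserving, after their use by Jain and Vazirani [7].

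Two special cases follow from earlier work.

- If all the other constraints are unary, we have uniform metric labeling. The rounding of Kleinberg and Tardos [10] loses nothing on the unary terms and a factor of 2 on the equalities.
- On a modular lattice, distance in the Hasse diagram is a submodular function (see Hirai [5]). Substituting it for equality loses at most the height of the lattice. No such substitute exists on a non-modular lattice (Proposition 3.4).

Other work concerns multiplicative guarantees. Relations preserved by the operations of a distributive lattice admit constant-factor approximation of the number of violated constraints [3, 4, 12]. Dalmau, Krokhin and Manokaran [4] conjectured that adding equality always preserves constant-factor approximability. Brakensiek et al. [1] proved, under the Unique Games Conjecture (UGC), that it preserves robust satisfiability. These guarantees allow an error that grows with the cost of *all* violated constraints. They give no bound of the kind we seek when the optimum violates many tractable constraints and few equalities.

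Our main result is that the loss can be confined to the equalities for every finite tractable set of cost functions (Theorem 6.1). The proof rounds a linear program. Among all fractional solutions that do not increase any possible constraint, it picks an extremal one, and extremality forces this solution to be a Lipschitz function of the original. As a by-product, the conjecture of [4] holds for exactly solvable languages.

For supermodular constraints we find the exact constant: it is the height of the lattice (Theorems 3.1 and 4.1, with the lower bound under the UGC). The two-element lattice is the only non-trivial lattice of height 1, so this is a quantitative form of the observation in [2].

Section 2 contains definitions and standard tools. Section 3 gives the algorithm for lattices and Section 4 the matching lower bound. Section 5 shows that every tractable core is submodular on suitable subsets of its domain, and Section 6 uses this to prove the general theorem. Section 7 lists open problems.

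## 2 Preliminaries

Let $D$ be a finite set with $|D|>1$. A *cost function* is a map $f:D^r\to\mathbb Q$. We represent a predicate $P$ by the cost function $1-P$, so Max CSP becomes a minimization problem and supermodular predicates become submodular cost functions. Recall that $f$ is *submodular* on a lattice $(D,\sqcap,\sqcup)$ if
$$f(\mathbf a\sqcap\mathbf b)+f(\mathbf a\sqcup\mathbf b)\le f(\mathbf a)+f(\mathbf b)\quad\text{for all }\mathbf a,\mathbf b\in D^r,$$
where operations act on tuples coordinatewise. Throughout, $\mathcal F$ is a fixed finite set of cost functions.

**Definition 2.1** *An* instance over $\mathcal F$ with equalities *consists of a set $V$ of variables, constraints $f(x_1,\dots,x_r)$ with $f\in\mathcal F$, and equalities $x=y$. Each has a non-negative rational weight. For $\phi:V\to D$, let $C(\phi)$ be the weighted sum of the $\mathcal F$-constraints and $E(\phi)$ the total weight of violated equalities. The goal is to minimize $C+E$.*

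**Definition 2.2** *A polynomial-time algorithm has* price *$\kappa\ge1$ if on every such instance it returns an assignment $\phi$ with*
$$C(\phi)+E(\phi)\le\min_{\psi:V\to D}\bigl(C(\psi)+\kappa E(\psi)\bigr).$$
*The* price of equality *for $\mathcal F$ is the infimum of these $\kappa$.*

If some optimal assignment violates equalities of total weight $k$, such an algorithm comes within $(\kappa-1)k$ of the optimum. This holds whether we count satisfied or violated constraints. If all costs are non-negative, it is also a $\kappa$-approximation algorithm.

**Problem 1** *For which $\mathcal F$ is the price of equality finite, and what is it for supermodular constraints?*

An instance with no equalities must be solved exactly, so tractability of $\mathcal F$ is necessary.

An $m$-ary *fractional polymorphism* of $\mathcal F$ is a probability distribution $\omega$ on operations $g:D^m\to D$ such that
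$$\mathbb E_{g\sim\omega}\,f(g(\mathbf a_1,\dots,\mathbf a_m))\le\frac1m\sum_i f(\mathbf a_i)$$
for all $f\in\mathcal F$ and all tuples $\mathbf a_i$. It is *idempotent* or *symmetric* if every operation in its support is. The set $\mathcal F$ is a *core* if its unary fractional polymorphisms are supported on injections. Every $\mathcal F$ has a core, obtained by restricting it to $\pi(D)$ for some $\pi$ in the support of a unary fractional polymorphism [17].

Let $\langle\mathcal F\rangle$ be the closure of $\mathcal F$ under non-negative rational combinations (on arbitrary scopes), fixing arguments to constants, and minimizing over arguments. An idempotent fractional polymorphism of $\mathcal F$ is also one of $\langle\mathcal F\rangle$.

**Theorem 2.3 ([6, 11, 17])** *Let $\mathcal F$ be a core.*

1. *For each $a\in D$, some unary $u_a\in\langle\mathcal F\rangle$ has $a$ as its only minimizer.*
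2. *If $\mathcal F$ has a binary idempotent symmetric fractional polymorphism, then weighted sums of functions from $\mathcal F$ can be minimized in polynomial time. Otherwise this problem is NP-hard.*

We call $\mathcal F$ *tractable* if its core has such a fractional polymorphism. Unless P = NP, this is equivalent to polynomial-time solvability.

Let $\Delta$ be the set of probability distributions on $D$, with total variation distance $d_{TV}$. For $\xi:D\to\mathbb Q$ and $p\in\Delta$, write $\xi(p)=\sum_a p(a)\xi(a)$.

Let $f^-(p_1,\dots,p_r)$ be the least expected value of $f$ over all couplings of $p_1,\dots,p_r$. By linear programming duality, there is a finite set $\Phi_f$ of tuples of rational functions on $D$ such that
$$f^-(p_1,\dots,p_r)=\max_{(\varphi_1,\dots,\varphi_r)\in\Phi_f}\ \sum_i\varphi_i(p_i).\tag{1}$$
In particular $f^-$ is convex. In each argument it is Lipschitz for $d_{TV}$, with constant $\max f-\min f$.

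Given an instance and a family $p=(p_x)_{x\in V}$ of distributions, let $C^-(p)$ be the weighted sum of the terms $f^-(p_{x_1},\dots,p_{x_r})$ over the $\mathcal F$-constraints. It agrees with $C$ on point masses.

A binary fractional polymorphism $\omega$ acts on $\Delta$. Let $Bp$ be the distribution of $g(a,b)$, where $g\sim\omega$, $a\sim p$ and $b\sim p$ are independent. Applying $g$ to two independent samples of an optimal coupling gives
$$f^-(Bp_1,\dots,Bp_r)\le f^-(p_1,\dots,p_r)\qquad(f\in\mathcal F).\tag{2}$$
For $\xi:D\to\mathbb Q$, put $\operatorname{gain}_\xi(a,b)=\xi(a)+\xi(b)-2\,\mathbb E\,\xi(g(a,b))$. Then
$$\xi(p)-\xi(Bp)=\tfrac12\sum_{a,b}p(a)p(b)\operatorname{gain}_\xi(a,b).\tag{3}$$

Finally, fix a linear order on $D$. For $\theta\in(0,1]$, the *quantile* $p[\theta]$ is the least $a$ with $p(\{b:b\le a\})\ge\theta$. Below, $\theta$ is uniformly distributed. The assignment $x\mapsto p_x[\theta]$ takes at most $|V||D|$ different values as $\theta$ varies, so a best one can be found in polynomial time. The next lemma is a classical rearrangement inequality [13].

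**Lemma 2.4** *Let $p_i$ be supported on $A_i\subseteq D$, and let $f$ be submodular on the product of chains $A_1\times\dots\times A_r$. Then $\mathbb E\,f(p_1[\theta],\dots,p_r[\theta])=f^-(p_1,\dots,p_r)$.*

**Proof.** Among the optimal couplings, choose one that maximizes the expected square of the sum of the ranks of the coordinates. Suppose its support contains two incomparable tuples. Moving a little mass from both to their meet and join keeps the marginals, does not increase the cost, and increases the expected square. So the support is a chain. The only coupling supported on a chain is the quantile coupling. ∎

## 3 Supermodular constraints on arbitrary lattices

Let $\mathcal L=(D,\sqcap,\sqcup)$ be a lattice with order $\sqsubseteq$. Its *height* $h$ is the largest number of strict steps in a chain.

**Theorem 3.1** *If all functions in $\mathcal F$ are submodular on a lattice of height $h$, then there is an algorithm of price $h$ for $\mathcal F$.*

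In this section $\omega$ chooses $\sqcap$ or $\sqcup$ with equal probability, and quantiles refer to a fixed linear extension of $\sqsubseteq$. We relax equality by
$$d_\uparrow(p,q)=\max\{|p(U)-q(U)|:U\text{ is an up-set of }\mathcal L\}.$$
This equals 1 on distinct point masses.

**Lemma 3.2** *For all $p,q\in\Delta$ we have $d_\uparrow(Bp,Bq)\le d_\uparrow(p,q)$.*

**Proof.** Fix an up-set $U$. Then $(Bp)(U)=\sum_{a,b}p(a)p(b)\chi(a,b)$, where
$$\chi(a,b)=\tfrac12[a\sqcap b\in U]+\tfrac12[a\sqcup b\in U].$$
Fix $b$. If $b\in U$, the second bracket is always 1. If $b\notin U$, the first is always 0. In either case $\chi(\cdot,b)$ is a constant plus half the indicator of an up-set. So replacing $p$ by $q$ in the first factor changes the sum by at most $\frac12d_\uparrow(p,q)$. By symmetry, the same holds for the second factor. ∎

**Lemma 3.3** *If each of $p$ and $q$ is supported on a chain of $\mathcal L$, then $\Pr[\,p[\theta]\ne q[\theta]\,]\le h\cdot d_\uparrow(p,q)$.*

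**Proof.** Put $\varepsilon=d_\uparrow(p,q)$. Up-sets determine a distribution, so we may assume $\varepsilon>0$. Since $p$ is supported on a chain, $p[\theta]$ lies in an up-set $U$ exactly when $\theta>1-p(U)$. The same holds for $q$.

Let $\theta+\varepsilon\le\theta'\le1$, and let $U$ be the up-set generated by $p[\theta]$. Then $\theta'$ exceeds both $1-p(U)$ and $1-q(U)$. So $p[\theta]$ lies below both $p[\theta']$ and $q[\theta']$. By symmetry, so does $q[\theta]$, and hence
$$p[\theta]\sqcup q[\theta]\ \sqsubseteq\ p[\theta']\sqcap q[\theta'].$$
Thus, along a progression $\theta_0,\theta_0+\varepsilon,\theta_0+2\varepsilon,\dots$ in $(0,1]$, all the meets and joins of $p[\theta]$ and $q[\theta]$ lie in one chain. Each term with $p[\theta]\ne q[\theta]$ contributes its own strict step, so there are at most $h$ such terms. Integrating over $\theta_0\in(0,\varepsilon]$ gives the result. ∎

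**Proof of Theorem 3.1.** Consider the linear program
$$\text{minimize}\quad C^-(p)+h\sum_{x=y}w_{xy}\,d_\uparrow(p_x,p_y)\quad\text{over }p\in\Delta^V,$$
where the sum runs over the equalities and $w_{xy}$ is the weight. Its value is at most $\min(C+hE)$.

Put $\zeta(a)=-3^{|\{b\,:\,b\sqsubseteq a\}|}$. Then $\operatorname{gain}_\zeta$ is zero on comparable pairs and positive on incomparable pairs. Among the optimal solutions, compute one that minimizes $\sum_x\zeta(p_x)$.

By (2) and Lemma 3.2, the family $(Bp_x)$ is also optimal. By (3) and the choice of $p$, every $p_x$ is therefore supported on a chain.

Now assign $x\mapsto p_x[\theta]$. A product of chains of $\mathcal L$ is a sublattice of $\mathcal L^r$, so Lemma 2.4 shows that the expected value of $C$ is $C^-(p)$. By Lemma 3.3, the expected value of $C+E$ is at most the value of the program. Return the best of these assignments. ∎

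The function $d_\uparrow$ is defined on distributions. In general, no submodular cost function can take its place.

**Proposition 3.4** *If $\mathcal L$ is not modular, then no submodular function on $\mathcal L^2$ has exactly the diagonal as its set of minimizers.*

**Proof.** Suppose $f$ is such a function, with minimum 0. The lattice contains a pentagon: elements $o\sqsubset a\sqsubset b\sqsubset t$ and $c$ with $b\sqcap c=o$ and $a\sqcup c=t$. Apply submodularity to the pairs $\{(a,t),(b,b)\}$, $\{(o,c),(a,a)\}$ and $\{(b,t),(c,c)\}$ in turn. This gives
$$f(a,b)+f(b,t)\le f(a,t)\le f(o,c)\le f(b,t).$$
So $f(a,b)=0$, a contradiction. ∎

## 4 Hardness for 2-monotone constraints

We now show that the height is the right constant for every lattice. Let $c_0\sqsubset\dots\sqsubset c_h$ be a longest chain in $\mathcal L$, with $h\ge2$. Let $\mathcal F_{\mathcal L}$ consist of the cost functions of the predicates
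$$x\sqsupseteq c_1,\qquad x\sqsubseteq c_{h-1},\qquad S_i(x,y):\ (x\sqsubseteq c_{i-1})\vee(y\sqsupseteq c_{i+1})\quad(1\le i<h).$$
These predicates are generalized 2-monotone in the sense of [2], and hence supermodular.

**Theorem 4.1** *Assume the UGC, and let $\varepsilon>0$. For instances over $\mathcal F_{\mathcal L}$ with equalities, it is NP-hard to approximate $\min(C+E)$ within a factor $h-\varepsilon$. Hence, unless P = NP, the price of equality for $\mathcal F_{\mathcal L}$ is exactly $h$.*

**Proof.** In DAG Vertex Deletion, one must delete as few vertices as possible from an acyclic digraph so that no directed path on $h$ vertices remains. Svensson [16, Theorem 1.1] proved that, under the UGC, this is NP-hard to approximate within $h-\varepsilon$ for every $h\ge2$.

Given such a digraph $G$ with $n$ vertices, introduce variables $v^-,v^+$ for each vertex $v$, and the equality $v^-=v^+$ with weight 1. Add the following *heavy* constraints, each with weight $n+1$:

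- $v^-\sqsupseteq c_1$ and $v^+\sqsubseteq c_{h-1}$ for every vertex $v$;
- $S_i(u^+,v^-)$ for every arc $(u,v)$ and every $1\le i<h$.

Let $X$ be a feasible deletion set. For $v\notin X$, let $t(v)\in\{1,\dots,h-1\}$ be the largest number of vertices on a path in $G-X$ ending at $v$, and set $v^-=v^+=c_{t(v)}$. For $v\in X$, set $v^-=c_h$ and $v^+=c_0$. Since $t$ increases strictly along the arcs of $G-X$, all heavy constraints hold. The cost is $|X|$.

Conversely, take any assignment. If it violates a heavy constraint, its cost exceeds $n$, and we delete every vertex. Otherwise, delete the vertices whose equalities are violated.

Suppose a path on $h$ vertices survives, and let $a_1,\dots,a_h$ be the values along it. We have $a_1\sqsupseteq c_1$. If $a_i\sqsupseteq c_i$ and $i<h$, then $a_i\not\sqsubseteq c_{i-1}$, so $S_i$ gives $a_{i+1}\sqsupseteq c_{i+1}$. Hence $a_h\sqsupseteq c_h$, contradicting $a_h\sqsubseteq c_{h-1}$.

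So every assignment yields a feasible deletion set no larger than its cost, and the two optima coincide. This proves the first claim. The second follows from it and Theorem 3.1, since an algorithm of price $\kappa$ is a $\kappa$-approximation algorithm. ∎

A proof of the UGC [9] has recently been announced [14]. Given that result, the assumption can be dropped.

## 5 Local submodularity of tractable constraints

A tractable set of cost functions need not come from a lattice. In this section we find a replacement for the chains used in Section 3. Throughout, $\mathcal F$ is a tractable core and $\omega_0$ is a binary idempotent symmetric fractional polymorphism of $\mathcal F$.

**Proposition 5.1** *There are a linear order on $D$, a binary fractional polymorphism $\omega$ of $\mathcal F$, and a function $\zeta:D\to\mathbb Q$ with the following properties. Call $A\subseteq D$* settled *if $\operatorname{gain}_\zeta$, computed for $\omega$, vanishes on $A\times A$.*

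1. *$\operatorname{gain}_\zeta(a,b)\ge0$ for all $a,b\in D$.*
2. *Every $f\in\mathcal F$ is submodular, for the linear order, on every product of settled sets.*

Following Thapper and Živný [17], call a two-element set an *edge* if it is the set of minimizers of a unary function in $\langle\mathcal F\rangle$. The next two lemmas are variants of steps in their proof. We include proofs because we need one orientation that works on all edges at once.

Each operation in the support of $\omega_0$ preserves each edge. Fix one such operation $g_0$, and orient an edge as $a\to b$ if $g_0(a,b)=a$.

**Lemma 5.2** *The edges form a connected undirected graph on $D$. Moreover, for any edges $a\to b$ and $c\to c'$ and any binary $\eta\in\langle\mathcal F\rangle$,*
$$\eta(a,c)+\eta(b,c')\le\eta(a,c')+\eta(b,c).$$

**Proof.** Map $a\in D$ to the point $e(a)=(u_c(a))_{c\in D}$. Let $P$ be the convex hull of these points plus the non-negative orthant. Among these points, only $e(a)$ minimizes coordinate $a$. So they are distinct, and they are exactly the vertices of $P$.

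The vertices and bounded edges of a pointed polyhedron form a connected graph. A bounded edge $[e(a),e(b)]$ is the set of minimizers on $P$ of a rational linear functional, whose coefficients must be non-negative. The corresponding combination of the $u_c$ has minimizer set $\{a,b\}$. This proves connectivity.

For the inequality, let $g\sim\omega_0$. The inequalities for $u_a$ and $u_b$ show that $g(a,b)$ is uniform on $\{a,b\}$. Likewise $g(c',c)$ is uniform on $\{c,c'\}$. So the pair $(g(a,b),g(c',c))$ takes each of the values $(a,c)$ and $(b,c')$ with some probability $t$, and each of $(a,c')$ and $(b,c)$ with probability $\frac12-t$. Because of $g_0$, we have $t>0$. The fractional polymorphism inequality for $\eta$ on the tuples $(a,c')$ and $(b,c)$ is now the required inequality multiplied by $t$. ∎

**Lemma 5.3** *There is a distribution on pairs $(g^-,g^+)$ of idempotent binary operations such that:*

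- *on each edge $a\to b$, we have $g^-(a,b)=g^-(b,a)=a$ and $g^+(a,b)=g^+(b,a)=b$;*
- *for all $f\in\mathcal F$ and all tuples $\mathbf a,\mathbf b$,*
$$\mathbb E\bigl[f(g^-(\mathbf a,\mathbf b))+f(g^+(\mathbf a,\mathbf b))\bigr]\le f(\mathbf a)+f(\mathbf b).\tag{4}$$

**Proof.** By the minimax theorem, it suffices to satisfy any given non-negative rational combination of the inequalities (4) by a single pair with the prescribed values. Such a combination reads
$$J(g^-)+J(g^+)\le J(\pi_1)+J(\pi_2),$$
where $\pi_1,\pi_2$ are the projections and $J(g)=\sum\lambda_{f,\mathbf a,\mathbf b}\,f(g(\mathbf a,\mathbf b))$.

Regard $J$ as a function of the $|D|^2$ variables $g(a,b)$. Fix $g(a,a)=a$ for all $a$, and minimize over the other variables for which $\{a,b\}$ is not an edge. This gives a function $H\in\langle\mathcal F\rangle$.

Restrict each remaining variable $g(a,b)$ to the edge $\{a,b\}$, ordered by its orientation. By Lemma 5.2, $H$ is submodular on every two-dimensional face of the resulting cube, and hence on the cube. The two projections give points of this cube. Their meet and join are the values prescribed for $g^-$ and $g^+$. Extending the meet and join optimally to the other variables gives the required pair. ∎

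**Proof of Proposition 5.1.** Let $\omega$ draw a pair from Lemma 5.3 and return either member with equal probability.

Let $\mathcal H$ be the finite set of binary functions obtained from members of $\mathcal F$ by fixing all but two arguments, with the two free arguments taken in either order. By idempotence, (4) holds for these functions and for their unary restrictions. Define
$$\mathcal U=\{\eta(\cdot,c):\eta\in\mathcal H,\ c\in D\},\qquad
\mathcal W=\{\eta(\cdot,c)-\eta(\cdot,c'):\eta\in\mathcal H,\ c\to c'\}.$$
Write $a\preceq b$ if $w(a)\le w(b)$ for all $w\in\mathcal W$, and write $a\sim b$ if also $b\preceq a$. Since the edge graph is connected,
$$a\sim b\ \Longrightarrow\ \eta(a,c)-\eta(b,c)\text{ does not depend on }c,\text{ for each }\eta\in\mathcal H.\tag{5}$$
Put $z=\sum_{w\in\mathcal W}w$ and $v=z^2+\sum_{w\in\mathcal W}w^2$. Order $D$ by increasing $z$, breaking ties arbitrarily. If $a<b$ and the two are $\preceq$-comparable, then $a\preceq b$.

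*Construction of $\zeta$.* Fix an ordered pair $(a,b)$, and put $\alpha=g^-(a,b)$ and $\beta=g^+(a,b)$. By (4), $\operatorname{gain}_u(a,b)\ge0$ for all $u\in\mathcal U$. Call the pair *balanced* if all these gains are zero.

Suppose it is balanced, and let $w=\eta(\cdot,c)-\eta(\cdot,c')\in\mathcal W$. Apply (4) to the tuples $(a,c),(b,c')$, and then to $(a,c'),(b,c)$. This gives
$$\mathbb E[\eta(\alpha,c)+\eta(\beta,c')]\le\min\{\eta(a,c)+\eta(b,c'),\ \eta(a,c')+\eta(b,c)\}.$$
Subtracting this from $\mathbb E[\eta(\alpha,c)+\eta(\beta,c)]=\eta(a,c)+\eta(b,c)$ gives $\mathbb E\,w(\beta)\ge\max\{w(a),w(b)\}$. Hence every $y\in\mathcal W\cup\{z\}$ satisfies
$$\mathbb E\,y(\beta)\ge\max\{y(a),y(b)\},\qquad\mathbb E[y(\alpha)+y(\beta)]=y(a)+y(b).$$
By strict convexity of the square,
$$\mathbb E[y(\alpha)^2+y(\beta)^2]\ge y(a)^2+y(b)^2.$$
Equality requires that $y(\alpha)$ is always the smaller, and $y(\beta)$ always the larger, of $y(a)$ and $y(b)$.

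Thus $\operatorname{gain}_v(a,b)\le0$. If it is zero, then $\sum_w\max\{w(a),w(b)\}=\max\{z(a),z(b)\}$, so $a$ and $b$ are $\preceq$-comparable. In that case we always have $\alpha\sim\min(a,b)$ and $\beta\sim\max(a,b)$.

Now put $\zeta=M\sum_{u\in\mathcal U}u-v$, with $M$ so large that $\operatorname{gain}_\zeta$ is positive on every unbalanced pair. Property 1 follows. Moreover, every ordered pair $(a,b)$ from a settled set is balanced and satisfies
$$g^-(a,b)\sim\min(a,b),\qquad g^+(a,b)\sim\max(a,b).\tag{6}$$

*Submodularity.* On a product of chains, it suffices to check submodularity in each pair of coordinates [18]. So let $\eta\in\mathcal H$, let $a<b$ lie in one settled set, and let $a'<b'$ lie in another (possibly the same).

Apply (4) to the tuples $(a,b')$ and $(b,a')$, and call the outputs $(\alpha,\alpha')$ and $(\beta,\beta')$. By (6), we have $\alpha\sim a$, $\alpha'\sim a'$, $\beta\sim b$ and $\beta'\sim b'$. For any fixed $c\in D$, (5) gives
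$$\begin{aligned}
\eta(\alpha,\alpha')&=\eta(a,a')+[\eta(\alpha,c)-\eta(a,c)]+[\eta(c,\alpha')-\eta(c,a')],\\
\eta(\beta,\beta')&=\eta(b,b')+[\eta(\beta,c)-\eta(b,c)]+[\eta(c,\beta')-\eta(c,b')].
\end{aligned}$$
The pairs $(a,b)$ and $(b',a')$ are balanced, so the four brackets have total expectation zero. Hence (4) becomes $\eta(a,a')+\eta(b,b')\le\eta(a,b')+\eta(b,a')$, as required. ∎

## 6 Arbitrary tractable constraints

We can now answer the first part of Problem 1.

**Theorem 6.1** *The price of equality is finite for every finite tractable set $\mathcal F$ of cost functions. Hence, unless P = NP, the price is finite if and only if $\mathcal F$ is tractable.*

Proposition 5.1 lets us round without loss once all supports are settled. The difficulty is to reach settled supports while keeping nearby distributions close, since we no longer have Lemma 3.2. The following theorem does this.

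**Theorem 6.2** *Let $\mathcal F$ be a tractable core. There is a constant $\kappa\ge1$ such that, given any finite family $(p_x)_{x\in V}$ of rational distributions, one can compute in polynomial time a family $(q_x)_{x\in V}$ with the following properties. Quantiles refer to the order of Proposition 5.1.*

1. *$\mathbb E\,f(q_{x_1}[\theta],\dots,q_{x_r}[\theta])\le f^-(p_{x_1},\dots,p_{x_r})$ for all $f\in\mathcal F$ and all $x_1,\dots,x_r\in V$.*
2. *$\Pr[\,q_x[\theta]\ne q_y[\theta]\,]\le\kappa\,d_{TV}(p_x,p_y)$ for all $x,y\in V$.*

Write $D=\{a_1,\dots,a_d\}$, and take $\omega$ and $\zeta$ from Proposition 5.1. Define the *key* of a vector $s\in\mathbb R^D$ to be $(\zeta(s),s(a_1),\dots,s(a_d))$. Keys are compared lexicographically.

**Lemma 6.3** *Fix a rational matrix $N$. Whenever $P(b)=\{s\in\Delta:Ns\le b\}$ is non-empty, let $s(b)$ be its point of least key. There is a constant $K$, independent of $b$ and $b'$, such that $d_{TV}(s(b),s(b'))\le K\|b-b'\|_\infty$.*

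**Proof.** Up to scaling, the edge directions of all the polytopes $P(b)$ belong to one finite set. Put $c(s)=\zeta(s)+\sum_i\epsilon^is(a_i)$. For small enough $\epsilon>0$, the sign of $c$ on each of these directions is the sign of the first non-zero entry of its key. So for every $b$, the vertex $s(b)$ is the unique minimizer of $c$ on $P(b)$.

Now use the sensitivity theorem for linear programs [15, Theorem 10.5]. It concerns two solvable programs that differ only in their right-hand sides $b$ and $b'$. It states that each optimal solution of one lies within $K\|b-b'\|_\infty$ of an optimal solution of the other, where $K$ depends only on the constraint matrix. By uniqueness, these solutions are $s(b)$ and $s(b')$. ∎

**Proof of Theorem 6.2.** Let $Q$ be the set of families $q\in\Delta^V$ such that
$$f^-(q_{x_1},\dots,q_{x_r})\le f^-(p_{x_1},\dots,p_{x_r})\quad\text{for all }f\in\mathcal F\text{ and }(x_1,\dots,x_r)\in V^r.\tag{7}$$
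It is essential that (7) is imposed on *all* tuples of variables. The set $Q$ contains $p$, and by (1) it is a polytope with a description of polynomial size. Compute $q\in Q$ for which the sum of the keys of the $q_x$ is least. This takes $d+1$ linear programs.

*The supports are settled.* By (2), the family $(Bq_x)$ also lies in $Q$. Since $q$ minimizes $\sum_x\zeta(q_x)$, equation (3) and Proposition 5.1(1) show that every $q_x$ has settled support. Property 1 now follows from Proposition 5.1(2), Lemma 2.4 and (7).

*Each $q_x$ solves a small linear program.* For $x\in V$, let $A_x$ be the set of $s\in\Delta$ such that
$$f^-(q_{x_1},\dots,q_{x_{i-1}},s,q_{x_{i+1}},\dots,q_{x_r})\le f^-(p_{x_1},\dots,p_{x_{i-1}},p_x,p_{x_{i+1}},\dots,p_{x_r})\tag{8}$$
for every $f\in\mathcal F$, every position $i$, and every choice of $x_j\in V$ for $j\ne i$. By (7), $q_x\in A_x$. We claim that $q_x$ is the point of least key in $A_x$.

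Let $R$ be the largest arity in $\mathcal F$. Given $s\in A_x$, replace $q_x$ by $q_x+(s-q_x)/R$ and leave the other distributions unchanged. Consider an inequality (7) in which $x$ occurs in $m\le R$ positions. Its new argument tuple is a convex combination of:

- the old tuple, with coefficient $1-m/R$;
- the $m$ tuples obtained from the old one by putting $s$ in one of those positions, each with coefficient $1/R$.

By (7) and (8), all these tuples satisfy the inequality. Since $f^-$ is convex, the new family lies in $Q$. If $s$ had a smaller key than $q_x$, the new family would have a smaller sum of keys than $q$. This proves the claim.

*The small programs vary in a Lipschitz way.* By (1), the set $A_x$ is defined in $\Delta$ by one inequality $\varphi_i(s)\le b_{f,i,\varphi}(x)$ for each $f\in\mathcal F$, each position $i$ and each $\varphi\in\Phi_f$, where
$$b_{f,i,\varphi}(x)=\min_{(x_j)_{j\ne i}}\Bigl(f^-(p_{x_1},\dots,p_{x_{i-1}},p_x,p_{x_{i+1}},\dots,p_{x_r})-\sum_{j\ne i}\varphi_j(q_{x_j})\Bigr).$$
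The left-hand sides form a matrix $N$ that depends only on $\mathcal F$.

On the right, the minimum ranges over the same set for every $x$, and each term depends on $x$ only through the displayed argument $p_x$. Let $\Lambda$ be the largest value of $\max f-\min f$ over $f\in\mathcal F$. Then
$$\|b(x)-b(y)\|_\infty\le\Lambda\,d_{TV}(p_x,p_y).$$
By the claim, $q_x=s(b(x))$ and $q_y=s(b(y))$ in the notation of Lemma 6.3. Therefore
$$d_{TV}(q_x,q_y)\le K\Lambda\,d_{TV}(p_x,p_y).$$

Finally, $q_x[\theta]\ne q_y[\theta]$ only if $\theta$ lies between the masses that $q_x$ and $q_y$ give to one of the $d-1$ non-empty proper initial segments of $D$. This has probability at most $(d-1)\,d_{TV}(q_x,q_y)$. So property 2 holds with $\kappa=\max\{1,(d-1)K\Lambda\}$. ∎

**Proof of Theorem 6.1.** Applying a unary operation to an assignment never breaks an equality. So every operation in the support of a unary fractional polymorphism of $\mathcal F$ maps minimizers of $C+\kappa E$ to minimizers, for every $\kappa$. We may therefore restrict the domain and assume that $\mathcal F$ is a core. A one-element core is trivial.

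Take $\kappa$ from Theorem 6.2, and solve the linear program
$$\text{minimize}\quad C^-(p)+\kappa\sum_{x=y}w_{xy}\,d_{TV}(p_x,p_y)\quad\text{over }p\in\Delta^V.$$
Its value is at most $\min(C+\kappa E)$. Apply Theorem 6.2 to an optimal solution. For the assignment $x\mapsto q_x[\theta]$, the expected value of $C+E$ is at most the value of the program. Return the best such assignment.

The converse was noted after Problem 1. ∎

Theorem 6.2 also has an algebraic form. Dalmau, Krokhin and Manokaran [4] introduced Lipschitz distributions on symmetric operations that preserve given relations. For tractable cores, such distributions can be chosen to satisfy the fractional polymorphism inequalities themselves.

**Corollary 6.4** *Let $\mathcal F$ be a tractable core. There is a constant $\kappa$ such that, for every $m$, $\mathcal F$ has an $m$-ary symmetric fractional polymorphism under which changing any one argument changes the output with probability at most $\kappa/m$.*

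**Proof.** Apply Theorem 6.2 to the family of all distributions whose probabilities are multiples of $1/m$. For $\mathbf a\in D^m$ with empirical distribution $p_x$, define $g_\theta(\mathbf a)=q_x[\theta]$. Any $m$ tuples in $D^r$ give a coupling of their coordinatewise empirical distributions, so property 1 makes the distribution of $g_\theta$ a fractional polymorphism. Changing one argument moves the empirical distribution by at most $1/m$, so property 2 gives the bound. ∎

## 7 Conclusion

Equality destroys the exact solvability of many Max CSP problems, but for every tractable set of constraints the loss can be charged to the equalities alone. For supermodular constraints, the worst-case charge is governed by a single lattice invariant, the height.

Theorem 3.1 gives price at most $|D|-1$ whenever a lattice is available. The constant in Theorem 6.1 comes from a sensitivity bound that depends on the cost functions, and we do not know whether this dependence is necessary.

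**Problem 2** *Is the price of equality for tractable $\mathcal F$ bounded by a function of $|D|$ alone? For predicates, is it always at most $|D|-1$?*

Particular sets of supermodular constraints can have a price much smaller than the height. Unary functions on a long chain are an example [10].

**Problem 3** *Is the price of equality for a tractable core always the infimum of the constants $\kappa$ for which the conclusion of Corollary 6.4 holds?*
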